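# Low-Rank Approximation and Pure Privacy: Optimal Error from the Corner of a Wishart Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rank-$k$ approximation under pure differential privacy. Kapralov and Talwar (2013) gave a polynomial-time algorithm for $d\times d$ matrices that are adjacent in operator norm. It has additive error $\gamma\lambda_1$ once $\lambda_1\gtrsim dk^3/(\varepsilon\gamma^6)$, while their lower bound is linear in $k$. We close this gap: additive error $O(dk/\varepsilon)$ is achievable with two singular value decompositions, and it is optimal. We also determine the optimal error for adjacency in every Schatten norm. For privacy of the rows of a data matrix, we obtain the optimal additive error $O(d/\varepsilon)$ within the running time of non-private block Krylov iteration. Our noise is an off-diagonal block of a Wishart matrix. Adapting a conditioning argument used by Hu, Düngler, Schölkopf and Sanyal to analyse LoRA, we show that this block contains an independent Laplace variable in every rank-one direction. Its privacy loss is exactly the nuclear norm of the shift, provided the Wishart rank is above a sharp threshold.

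## 1 Introduction

Pure differential privacy (DP) [1] bounds the effect of one individual on an algorithm's output, with no exceptional event. Low-rank approximation is one of the tasks for which this guarantee has been hardest to obtain efficiently. Under approximate DP one can add a Gaussian matrix [2] or run a noisy power method [3]. Under pure DP, the accurate algorithms rely on specialised samplers over spheres, manifolds or convex bodies.

Kapralov and Talwar [4] considered positive semidefinite (PSD) matrices that are adjacent when they differ by at most one in operator norm. Their polynomial-time algorithm returns a rank-$k$ matrix with spectral error $\lambda_{k+1}+\gamma\lambda_1$, provided $\lambda_1\gtrsim dk^3/(\varepsilon\gamma^6)$. Their lower bound grows only linearly in $dk/\varepsilon$. Later work concentrated on the case where one row of a data matrix changes [5–8]. There the optimal spectral error is now known [8], but it is attained by sampling a dense noise matrix. To our knowledge, two questions have remained open. What is the best error achievable in polynomial time in the model of [4]? And can a purely private algorithm with optimal error run as fast as a non-private iterative method?

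Our starting point is a study of a different subject. Hu, Düngler, Schölkopf and Sanyal [9] model LoRA updates by the map $V\mapsto VM$, where $M$ is a Wishart matrix. They find that the randomness of $M$ gives privacy for vectors but not for matrices, because the symmetry of $M$ imposes exact constraints on the output. They also show that conditioning on the exposed part of $M$ leaves a fresh Wishart residual, which can pay for privacy. We delete the part of the output that carries the constraints and use the rest as noise.

**Definition 1 (Corner mechanism).** Let $m=n+d$. Let $Z=[Z_1\;Z_2]\in\mathbb R^{r\times m}$ have i.i.d. $\mathcal N(0,1)$ entries, where $Z_1$ has $n$ columns. Write

$$M=Z^\top Z=\begin{pmatrix}Z_1^\top Z_1&N\\N^\top&Z_2^\top Z_2\end{pmatrix},\qquad N=Z_1^\top Z_2 .$$

For a query $f$ with values in $\mathbb R^{n\times d}$ and a scale $b>0$, the *corner mechanism* outputs $f(A)+bN$. Unless stated otherwise, $r=m$.

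Our contributions are the following.

(i) We prove that the privacy loss of the corner mechanism is exactly the nuclear norm of the shift, divided by $b$, when $r\ge n+d$. For smaller $r$ the mechanism is not purely private.

(ii) We show that the optimal additive error under Schatten-$p$ adjacency is $\Theta_p\big((n+d)k^{1-1/p}/\varepsilon\big)$, and we attain it with two singular value decompositions (SVDs). The case $p=\infty$ closes the gap in [4].

(iii) We make any matrix–vector algorithm purely private without forming the noise matrix. For row-level privacy, this gives optimal additive error in nearly linear time at fixed rank and relative accuracy.

**Organization.** Section 2 fixes notation. Section 3 analyses the corner mechanism. Section 4 applies it to low-rank approximation, first for dense and then for sparse inputs. Section 5 discusses related work and open questions. Complete proofs are in the appendix.

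## 2 Preliminaries

For $A\in\mathbb R^{n\times d}$, let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be the singular values, padded with zeros. For PSD matrices we also write $\lambda_i$. The Schatten norm $\|A\|_p$ is the $\ell_p$ norm of this sequence. Thus $\|A\|_1$ is the nuclear norm, $\|A\|_2$ the Frobenius norm, and $\|A\|=\|A\|_\infty$ the operator norm. We write $\mathsf W_m(r)$ for the law of $M$ in Definition 1. Running times count real arithmetic operations and Gaussian samples.

**Definition 2 (Adjacency and privacy).** Matrices $A,A'$ are *$p$-adjacent* if $\|A-A'\|_p\le1$. An algorithm $\mathcal A$ is *$\varepsilon$-DP under $p$-adjacency* if

$$\Pr[\mathcal A(A)\in S]\le e^\varepsilon\Pr[\mathcal A(A')\in S]$$

for all such pairs and all measurable $S$.

The model of [4] is $p=\infty$. In *row-level privacy*, $A=X^\top X$, and neighbouring datasets differ by adding or removing a row of norm at most one. Such inputs are 1-adjacent.

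Throughout, we set

$$\nu_\beta=6m+4\ln(2/\beta).$$

For $r=m$ we have $\|N\|\le\nu_\beta$ with probability at least $1-\beta$ (Lemma 13).

## 3 Corner Mechanism: Privacy and Limits

### 3.1 Privacy Guarantees for Rank at Least $n+d$

**Theorem 3.** Let $r\ge n+d$. For every $\Delta\in\mathbb R^{n\times d}$ and every measurable $S$,

$$\Pr[N+\Delta\in S]\le e^{\|\Delta\|_1}\Pr[N\in S].$$

For each $\Delta$, no smaller exponent is valid for all $S$. In particular, if $\|f(A)-f(A')\|_1\le s$ for adjacent inputs, then the corner mechanism with $b=s/\varepsilon$ is $\varepsilon$-DP.

The proof rests on the orthogonal split that Hu et al. call posterior stability. We use it in the following form.

**Lemma 4 (Fresh residual).** Let $M\sim\mathsf W_m(r)$ with $r\ge m$, and let $E\in\mathbb R^{m\times s}$ have orthonormal columns. Then

$$M=M_\parallel+ERE^\top,$$

where $R\sim\mathsf W_s(r-m+s)$ is independent of $M_\parallel$.

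**Proof intuition:** Suppose $\Delta=t\,uv^\top$ for unit vectors $u,v$. Take the columns of $E$ to be $(u,0)$ and $(0,v)$. The residual then contributes $R_{12}\,uv^\top$ to the corner. When $r=m$, the entry $R_{12}$ is a sum of two products of independent Gaussians, which is exactly a Laplace variable. A rank-one shift is therefore protected by the scalar Laplace mechanism. A general shift is a chain of rank-one shifts along its SVD.

### 3.2 Negative Results for Smaller Rank

**Proposition 5.** If $r<n+d$, then $A\mapsto A+bN$ is not $\varepsilon$-DP under 1-adjacency, for any $b>0$ and any finite $\varepsilon$.

**Proof intuition:** Purely private additive noise must have a bounded density. Below the threshold, $N$ either is rank-deficient or has a density that diverges at zero.

## 4 Purely Private Low-Rank Approximation

We consider two regimes. In the dense regime we can afford an SVD of the input, and we obtain the optimal error for every $p$. In the sparse regime we access the input only through products with vectors.

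### 4.1 Optimal Error in the Dense Regime

#### 4.1.1 Setting and Main Theorem

Let $S_t(A)$ be obtained from $A$ by replacing each singular value $\sigma$ with $\max(\sigma-t,0)$. Define

$$\tau(A)=\frac1k\sum_{i=k+1}^{2k}\sigma_i(A),\qquad F(A)=S_{\tau(A)}(A).$$

Set $C_1=1$ and $C_p=6$ for $2\le p\le\infty$. For $1<p<2$, set $C_p=6+4c_p$, where $c_p$ is the constant in fact (F5) of Appendix A.

**Algorithm.**

1. Let $f(A)=A$ if $p=1$, and $f(A)=F(A)$ otherwise.
2. Compute $Y=f(A)+bN$ with $b=C_pk^{1-1/p}/\varepsilon$.
3. Output the rank-$k$ truncated SVD $\widehat A$ of $Y$.

**Theorem 6 (Upper bound).** Let $1\le p\le\infty$ and $1\le k\le\min(n,d)$. The algorithm is $\varepsilon$-DP under $p$-adjacency. For every $A$, with probability at least $1-\beta$,

$$\|A-\widehat A\|\le\sigma_{k+1}(A)+\frac{2C_p\,k^{1-1/p}\,\nu_\beta}{\varepsilon}.$$

For PSD inputs, the output can be made PSD with the same guarantee.

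**Theorem 7 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le1$, $\max(n,d)\ge8$, $1\le k\le\min(n,d)$ and $\alpha>0$. Suppose an algorithm is $\varepsilon$-DP under $p$-adjacency, and satisfies $\|A-\widehat A\|\le\alpha$ with probability at least $1/2$ on every input of rank at most $k$. Then

$$\alpha\ge c\,(n+d)\,k^{1-1/p}/\varepsilon .$$

For $n=d$, the bound still holds if the domain is the PSD cone and accuracy is required only when $\lambda_1\in[\Lambda,2\Lambda]$, for any fixed $\Lambda\ge4\alpha$. The bound for $p=1$ also holds under row-level privacy.

#### 4.1.2 Proof Sketch

A perturbation of operator norm one can have nuclear norm $\min(n,d)$, so adding noise to $A$ itself would be wasteful. Shrinking the singular values removes this dependence on the dimension.

**Lemma 8 (Sensitivity of shrinkage).** For $1<p\le\infty$ and all $A,A'$,

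$$\|F(A)-F(A')\|_1\le C_p\,k^{1-1/p}\,\|A-A'\|_p .$$

The lemma needs no spectral gap. It holds because the two shrunken matrices have rank at most $2k$ and soft thresholding is firmly nonexpansive. Averaging $k$ singular values keeps the threshold itself stable.

Shrinkage moves $A$ by at most $\tau(A)$ and lowers $\sigma_{k+1}$ by exactly $\tau(A)$. These effects cancel in the error bound, leaving only the noise. Theorem 7 is a packing argument in the style of [4, 10].

#### 4.1.3 Comparison with Kapralov and Talwar

Take $p=\infty$, a PSD input and constant $\beta$. Theorem 6 gives error $\lambda_{k+1}+\gamma\lambda_1$ as soon as

$$\lambda_1\gtrsim\frac{dk}{\varepsilon\gamma},\qquad\text{compared with}\qquad\lambda_1\gtrsim\frac{dk^3}{\varepsilon\gamma^6}\quad\text{in [4]}.$$

Conversely, suppose an algorithm achieves this error whenever $\lambda_1\ge\Lambda$, for some $\gamma\le1/8$. Theorem 7 with $\alpha=2\gamma\Lambda$ gives $\Lambda\gtrsim dk/(\varepsilon\gamma)$. The threshold is thus determined up to a constant factor in all four parameters, and unlimited computation would not improve it.

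### 4.2 Nearly Linear Time in the Sparse Regime

#### 4.2.1 Main Theorem

Fix $\gamma\in(0,1)$ and $k<\min(n,d)$. Let $q=\Theta(k\log m/\sqrt\gamma)$ be the number of matrix–vector products used by block Krylov iteration [11], plus $k$. We assume $q\le m$, since otherwise a full SVD is no more expensive.

**Theorem 9.** For each $p\in[1,\infty]$ there is an algorithm that is $\varepsilon$-DP under $p$-adjacency and uses $O(q)$ products with $A$ and $A^\top$, together with $O(mq^2)$ further operations.

(a) With probability at least $0.98$, it returns a factored matrix $\widehat A$ of rank at most $k$ with

$$\|A-\widehat A\|\le(1+\gamma)\,\sigma_{k+1}(A)+O\!\big(m\,q^{1-1/p}/\varepsilon\big).$$

(b) For $p=1$ and PSD inputs, it can instead return a rank-$k$ orthogonal projector $P$ such that, with probability at least $0.98$,

$$\operatorname{tr}(AP)\ge\sum_{i\le k}\lambda_i-\gamma k\lambda_{k+1}-O(kd/\varepsilon).$$

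Under row-level privacy, the total time is $O(q\cdot\mathrm{nnz}(X)+dq^2)$ and the additive error in (a) is $O(d/\varepsilon)$. This error is optimal by Theorem 7. It depends on neither the rank nor the number of iterations.

#### 4.2.2 Proof Sketch

A *$q$-round algorithm* accesses a matrix $Y$ as follows. In each round it chooses $x$ and receives $Yx$, then chooses $y$ and receives $Y^\top y$. Its choices may depend on earlier answers and on its own coins.

We run block Krylov iteration on $Y=A+bN$, with the same $N$ in every round. The unexplored part of $Z$ remains Gaussian, so we can postpone sampling it.

**Lemma 10 (Lazy sampling).** The products with $N$ and $N^\top$ requested by a $q$-round algorithm can be generated with exactly the correct joint law in $O(mq^2)$ operations.

For $p=1$, privacy follows from Theorem 3 by post-processing. For larger $p$ we use a second observation from [9]: when only a projection is observed, only the projected difference matters. Here the projection is chosen adaptively, so this needs a separate proof.

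**Lemma 11 (Unqueried directions are hidden).** For every $q$-round algorithm $\mathcal B$, all $A,A'$, all $p\in[1,\infty]$ and all measurable $S$,

$$\Pr[\mathcal B(A+bN)\in S]\le\exp\!\Big(\frac{2q^{1-1/p}\|A-A'\|_p}{b}\Big)\Pr[\mathcal B(A'+bN)\in S].$$

Privacy therefore does not depend on the iteration converging.

#### 4.2.3 Comparison with Earlier Mechanisms

Under row-level privacy, d'Orsi and Novikov [8] already obtain spectral error $O(d/\varepsilon)$, by perturbing all $d^2$ entries. The objective in (b) is that of the exponential mechanism of Chaudhuri, Sarwate and Sinha [5]. Leake, McSwiggen and Vishnoi [7] implement its complex version in polynomial time by sampling from a polytope. Theorem 9 reaches additive errors $O(d/\varepsilon)$ and $O(kd/\varepsilon)$ for these two objectives at the asymptotic cost of the non-private method [11].

## 5 Discussion and Open Questions

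**Related works** Jiang, Xie and Zhang [12] and Imtiaz and Sarwate [13] proposed adding a single Wishart matrix to obtain pure DP. This fails because the support moves with the input, although approximate DP is possible [14]. Lemma 4 also gives a direct repair. For independent $M,M'\sim\mathsf W_d(d+1)$, the residuals in a direction $vv^\top$ are independent $\chi^2_2$ variables, and half their difference is standard Laplace. Hence $(M-M')/2$ satisfies the inequality of Theorem 3 for symmetric shifts.

Calibrating matrix noise to the nuclear norm is due to [8], building on the $K$-norm mechanism [10]. For symmetric inputs, their noise could be combined with Lemma 8 to give the rate of Theorem 6. The corner noise adds exact sampling by one matrix product, and the lazy evaluation behind Theorem 9. Amin et al. [6] sample eigenvectors one at a time and split the privacy budget among them. Recent private power methods [15, 16] give approximate DP. Generic conversion to pure DP [17] requires $\log(1/\delta)$ to exceed the output dimension by a logarithmic factor, and this enters the error. Two recent preprints treat pure privacy for covariance estimation and for structured problems [18, 19]. We are not aware of a result in them on operator adjacency or input-sparsity running time.

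Several of our tools are established. Lemma 4 is the classical independence of a Wishart Schur complement [20], which Braverman et al. [21] used for query lower bounds. We take from [9] its use as a source of privacy, along with the plan of proving one elementary step and chaining. Lazy Gaussian sampling follows Bolthausen [22] and Lu [23]. Shrinking singular values by a data-dependent amount appears in Frequent Directions [24].

**Discussion** For $p>1$, the additive error in Theorem 9 exceeds the optimum by a factor $(\log m/\sqrt\gamma)^{1-1/p}$. We do not know whether matrix–vector algorithms must lose anything. Our constant $C_p$ diverges as $p$ decreases to one, although $C_1=1$, and a uniform constant may be possible. Finally, our guarantees assume exact real arithmetic. A discrete version of the corner noise would be useful for implementations.

## References

[1] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

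[2] C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss. STOC, 2014.

[3] M. Hardt, E. Price. The noisy power method. NeurIPS, 2014.

[4] M. Kapralov, K. Talwar. On differentially private low rank approximation. SODA, 2013.

[5] K. Chaudhuri, A. Sarwate, K. Sinha. A near-optimal algorithm for differentially-private principal components. JMLR, 2013.

[6] K. Amin, T. Dick, A. Kulesza, A. Muñoz Medina, S. Vassilvitskii. Differentially private covariance estimation. NeurIPS, 2019.

[7] J. Leake, C. McSwiggen, N. Vishnoi. Sampling matrices from Harish-Chandra–Itzykson–Zuber densities. STOC, 2021.

[8] T. d'Orsi, G. Novikov. On purely private covariance estimation. ALT, 2026.

[9] Y. Hu, J. Düngler, B. Schölkopf, A. Sanyal. LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719, 2026.

[10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

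[11] C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NeurIPS, 2015.

[12] W. Jiang, C. Xie, Z. Zhang. Wishart mechanism for differentially private principal components analysis. AAAI, 2016.

[13] H. Imtiaz, A. Sarwate. Symmetric matrix perturbation for differentially-private principal component analysis. ICASSP, 2016.

[14] O. Sheffet. Old techniques in differentially private linear regression. ALT, 2019.

[15] A. Ene, H. L. Nguyen. Gap-free differentially private PCA for Gaussian data. arXiv:2609.31614, 2026.

[16] D. V. Le, T. D. Nguyen, A. Ene, H. L. Nguyen. Differentially private preconditioned power iteration method for principal component analysis that adapts to the coherence. arXiv:2610.36691, 2026.

[17] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. 2025.

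[18] Settling pure differentially private covariance estimation. arXiv:2612.11336, 2026.

[19] Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.

[20] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[21] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[22] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

[23] Y. M. Lu. Householder Dice. IEEE Trans. Inf. Theory, 2021.

[24] E. Liberty. Simple and deterministic matrix sketching. KDD, 2013.

[25] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[26] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. Quart. J. Math., 1960.

[27] J.-F. Cai, E. Candès, Z. Shen. A singular value thresholding algorithm for matrix completion. SIAM J. Optim., 2010.

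[28] E. B. Davies. Lipschitz continuity of functions of operators in the Schatten classes. J. London Math. Soc., 1988.

# Appendix

## A Mathematical Preliminaries

We use the following published facts. Here $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$.

**(F1)** [25] An $a\times a'$ standard Gaussian matrix $G$ satisfies $\Pr[\|G\|>\sqrt a+\sqrt{a'}+t]\le e^{-t^2/2}$ for $t\ge0$.

**(F2)** [20] If $W\sim\mathsf W_d(r)$ and $r\ge d$, then $\det W$ is distributed as a product of independent variables $\chi^2_r,\chi^2_{r-1},\dots,\chi^2_{r-d+1}$.

**(F3)** [26] The $\ell_p$ distance between the singular value sequences of $A$ and $A'$ is at most $\|A-A'\|_p$.

**(F4)** [27] The map $S_t$ is the proximal map of $t\|\cdot\|_1$. It is therefore firmly nonexpansive:

$$\|S_t(A)-S_t(A')\|_2^2\le\langle S_t(A)-S_t(A'),\,A-A'\rangle .$$

**(F5)** [28] For $1<p<\infty$ there is a constant $c_p$, independent of the dimension, such that $\big\||H|-|H'|\big\|_p\le c_p\|H-H'\|_p$ for all symmetric $H,H'$.

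**(F6)** [11] Given $Y\in\mathbb R^{n\times d}$, block Krylov iteration uses a predetermined number $q_0=O(k\log m/\sqrt\gamma)$ of products with $Y$ and $Y^\top$, and $O(mq_0^2+q_0^3)$ other operations. It returns $Q=[z_1,\dots,z_k]$ with orthonormal columns such that $Q^\top YY^\top Q$ is diagonal. With probability at least $0.99$,

$$\|Y-QQ^\top Y\|\le(1+\gamma)\sigma_{k+1}(Y),\qquad \|Y^\top z_i\|^2\ge\sigma_i(Y)^2-\gamma\,\sigma_{k+1}(Y)^2\quad(i\le k).$$

**Lemma 12 (Adaptive Gaussian measurements).** Let $g$ be a standard Gaussian vector in a Euclidean space. Suppose we observe its projections onto subspaces $L_1\subseteq L_2\subseteq\cdots$, where each $L_i$ is a measurable function of the earlier observations. Given the first $i$ observations, the projection of $g$ onto $L_i^\perp$ is standard Gaussian on $L_i^\perp$.

*Proof.* We use induction, starting from $L_0=\{0\}$. Given the first $i-1$ observations, $L_i$ is fixed and the unobserved part of $g$ is standard Gaussian on $L_{i-1}^\perp$. Its components in $L_i\cap L_{i-1}^\perp$ and in $L_i^\perp$ are independent standard Gaussians. Observation $i$ reveals only the first of these. ∎

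**Lemma 13 (Size of the noise).** For $r=m$, we have $\Pr[\|N\|>\nu_\beta]\le\beta$.

*Proof.* Put $t=\sqrt{2\ln(2/\beta)}$. By (F1), with probability at least $1-\beta$,

$$\|N\|\le(\sqrt m+\sqrt n+t)(\sqrt m+\sqrt d+t)\le\big(\sqrt m+\sqrt{m/2}+t\big)^2\le6m+2t^2 .$$

The middle step uses the AM–GM inequality and $\sqrt n+\sqrt d\le\sqrt{2m}$. ∎

## B Privacy Analysis of the Corner Mechanism

**Proof of Lemma 4.** Complete $E$ to an orthogonal matrix $[E\;E_\perp]$. The matrices $H=ZE$ and $G=ZE_\perp$ are independent and standard Gaussian, and $Z=HE^\top+GE_\perp^\top$. Let $\Pi$ be the projector onto the column space of $G$, which has dimension $m-s$ almost surely. Since $(I-\Pi)Z=(I-\Pi)HE^\top$,

$$M=\underbrace{Z^\top\Pi Z}_{M_\parallel}+E\,\underbrace{H^\top(I-\Pi)H}_{R}\,E^\top .$$

Given $G$, the matrices $\Pi H$ and $(I-\Pi)H$ are independent, and $R\sim\mathsf W_s(r-m+s)$. This law does not depend on $G$. Hence $R$ is independent of the pair $(G,\Pi H)$, which determines $M_\parallel$. ∎

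**Proof of Theorem 3.**

*Step 1: rank-one shifts.* Fix unit vectors $u\in\mathbb R^n$ and $v\in\mathbb R^d$. Apply Lemma 4 with the columns of $E$ equal to $(u,0)$ and $(0,v)$. The corner of $ERE^\top$ is $R_{12}\,uv^\top$, and

$$R_{12}\overset d=\sum_{i=1}^{r-m+2}g_ih_i$$

for independent standard Gaussians $g_i,h_i$. Each product has characteristic function $(1+\theta^2)^{-1/2}$. So $L=g_1h_1+g_2h_2$ has characteristic function $(1+\theta^2)^{-1}$ and density $\frac12e^{-|x|}$. Absorbing all other terms into a matrix $N'$ gives

$$N\overset d=N'+L\,uv^\top,\qquad L\text{ independent of }N'.$$

The densities of $L+t$ and $L$ have ratio at most $e^{|t|}$. Conditioning on $N'$ and then averaging, we obtain

$$\Pr[N+t\,uv^\top\in S]\le e^{|t|}\Pr[N\in S]\quad\text{for all measurable }S.\tag{1}$$

*Step 2: general shifts.* Write the SVD $\Delta=\sum_j\sigma_ju_jv_j^\top$. Apply (1) once for each term, to the appropriate translate of $S$. The factors multiply to $e^{\|\Delta\|_1}$.

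*Step 3: exactness.* Let $\|T\|<1$. By rotation invariance, $\langle T,N\rangle$ has the law of $\sum_j\sigma_j(T)\sum_{i\le r}g_{ij}h_{ij}$. Hence

$$\mathbb E\,e^{\langle T,N\rangle}=\prod_j\big(1-\sigma_j(T)^2\big)^{-r/2}<\infty .$$

Suppose the inequality of the theorem holds for all $S$ with exponent $\varepsilon_0$. Integrating $e^{\langle T,\cdot\rangle}$ against both laws gives $\langle T,\Delta\rangle\le\varepsilon_0$. Taking the supremum over $T$ yields $\|\Delta\|_1\le\varepsilon_0$. ∎

**Lemma 14 (Density).** For $r\ge d$, the matrix $N$ has density

$$\varphi(Y)=(2\pi)^{-nd/2}\,\mathbb E_{W\sim\mathsf W_d(r)}\Big[(\det W)^{-n/2}\exp\big(-\tfrac12\operatorname{tr}(YW^{-1}Y^\top)\big)\Big].$$

If $r\ge m$, then $\varphi(Y-\Delta)\le e^{\|\Delta\|_1}\varphi(Y)$ for all $Y$ and $\Delta$. If $d\le r<m$, then $\varphi(Y)\to\infty$ as $Y\to0$.

*Proof.* Given $Z_2$, the rows of $N$ are independent with law $\mathcal N(0,W)$, where $W=Z_2^\top Z_2$. This gives the formula.

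The moment $\mathbb E(\chi_s^2)^{-n/2}$ is finite exactly when $s>n$. By (F2), $\mathbb E(\det W)^{-n/2}$ is therefore finite exactly when $r\ge n+d$. In that case $\varphi$ is continuous by dominated convergence, so Theorem 3 holds pointwise for the densities. Otherwise Fatou's lemma gives $\liminf_{Y\to0}\varphi(Y)=\infty$. ∎

**Proof of Proposition 5.** Let $B$ be the nuclear-norm ball of radius $1/b$. Privacy would give $\Pr[N\in S]\le e^\varepsilon\Pr[N+\Delta\in S]$ for every $\Delta\in B$. Averaging over a uniform $\Delta\in B$ yields

$$\Pr[N\in S]\le e^\varepsilon\operatorname{vol}(S)/\operatorname{vol}(B).$$

Thus $N$ would have an essentially bounded density. After transposing, assume $d\le n$. If $r<d$, then $N$ lies in the null set of rank-deficient matrices. If $d\le r<m$, its density is essentially unbounded by Lemma 14. Both cases give a contradiction. ∎

## C Proofs for the Dense Regime

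**Proof of Lemma 8.** Write $\Delta=A-A'$, $\tau=\tau(A)$ and $\tau'=\tau(A')$. By symmetry, assume $\tau\ge\tau'$. By (F3) and Hölder's inequality,

$$\tau-\tau'\le k^{-1/p}\|\Delta\|_p .$$

Split the difference as

$$F(A)-F(A')=\underbrace{S_\tau(A)-S_\tau(A')}_{D}+\underbrace{S_\tau(A')-S_{\tau'}(A')}_{D'} .$$

We have $\tau\ge\sigma_{2k}(A)$ and $\tau\ge\tau'\ge\sigma_{2k}(A')$. So $D$ has rank at most $4k$. The matrix $D'$ has at most $2k$ nonzero singular values, each at most $\tau-\tau'$. Therefore

$$\|D'\|_1\le2k^{1-1/p}\|\Delta\|_p .\tag{2}$$

*Case 1: $2\le p\le\infty$.* Let $p^*\in[1,2]$ be the conjugate exponent. By (F4), Hölder's inequality and the rank bound,

$$\|D\|_2^2\le\|D\|_{p^*}\|\Delta\|_p\le(4k)^{1/2-1/p}\|D\|_2\|\Delta\|_p .$$

Hence $\|D\|_1\le\sqrt{4k}\,\|D\|_2\le4k^{1-1/p}\|\Delta\|_p$.

*Case 2: $1<p<2$.* Let $\mathcal H(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, so that $\|\mathcal H(A)\|_p=2^{1/p}\|A\|_p$. Scalar soft thresholding is the odd function

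$$s(x)=x+\tfrac12\big(|x-\tau|-|x+\tau|\big),$$

and $s(\mathcal H(A))=\mathcal H(S_\tau(A))$. Applying (F5) to the pairs $\mathcal H(A)\pm\tau I$ and $\mathcal H(A')\pm\tau I$ gives $\|D\|_p\le(1+c_p)\|\Delta\|_p$. By the rank bound, $\|D\|_1\le4(1+c_p)k^{1-1/p}\|\Delta\|_p$.

In both cases, adding (2) proves the lemma. ∎

**Proof of Theorem 6.** The nuclear-norm sensitivity of $f$ is at most $C_pk^{1-1/p}$. This holds by definition for $p=1$ and by Lemma 8 otherwise. Privacy follows from Theorem 3 and post-processing.

Put $\tau=0$ if $p=1$, and $\tau=\tau(A)$ otherwise. Since $\tau\le\sigma_{k+1}(A)$,

$$\|A-f(A)\|\le\tau,\qquad\sigma_{k+1}(f(A))=\sigma_{k+1}(A)-\tau .$$

By (F3) with $p=\infty$,

$$\|Y-\widehat A\|=\sigma_{k+1}(Y)\le\sigma_{k+1}(A)-\tau+b\|N\| .\tag{3}$$

The triangle inequality gives $\|A-\widehat A\|\le\sigma_{k+1}(A)+2b\|N\|$, and Lemma 13 bounds $\|N\|$.

If $A$ is PSD, so is $f(A)$. Replace $Y$ by $(Y+Y^\top)/2$ and keep the positive parts of its $k$ largest eigenvalues. Every discarded eigenvalue lies between $-b\|N\|$ and $\sigma_{k+1}(f(A))+b\|N\|$. So the upper bound on $\|Y-\widehat A\|$ in (3) still holds, and the rest of the argument is unchanged. ∎

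**Proof of Theorem 7.** Consider a space of matrices of dimension $D\ge4$. Let $\mathcal X$ be a maximal subset of its operator-norm unit ball with pairwise distances greater than $1/2$. The balls of radius $1/2$ around $\mathcal X$ cover the unit ball, so $|\mathcal X|\ge2^D$.

In each case below we construct inputs $A_X$, for $X\in\mathcal X$, that contain $4\alpha X$ as a fixed block. Each is reachable from a common input $A_0$ in at most $h+1$ adjacent steps. The events $\{\|\widehat A-A_X\|\le\alpha\}$ are then disjoint. By group privacy, each has probability at least $\frac12e^{-\varepsilon(h+1)}$ on input $A_0$. Since $\varepsilon\le1$,

$$\varepsilon h\ge(D-1)\ln2-1\ge D/4 .\tag{4}$$

*General matrices.* Assume $d\ge n$. Take $X\in\mathbb R^{k\times d}$, let $A_X$ be $4\alpha X$ padded with zero rows, and let $A_0=0$. Then $D=kd$ and $h=4\alpha k^{1/p}$. So (4) gives $\alpha\ge dk^{1-1/p}/(16\varepsilon)$.

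*PSD matrices.* Let $j=\min(k,\lfloor d/2\rfloor)\ge k/3$ and $t=4\alpha/\Lambda\le1$. For $X\in\mathbb R^{j\times(d-j)}$, set

$$A_X=\Lambda\,[I_j\;\;tX]^\top[I_j\;\;tX],$$

and let $A_0$ correspond to $X=0$. Each $A_X$ is PSD of rank $j$, with $\lambda_1\in[\Lambda,2\Lambda]$. The difference $A_X-A_0$ has rank at most $2j$ and operator norm at most $\Lambda(t+t^2)\le8\alpha$. The segment between the two matrices stays in the PSD cone. We may therefore take $h=16\alpha j^{1/p}$ and $D=j(d-j)\ge jd/2$. Then (4) gives $\alpha\ge dj^{1-1/p}/(128\varepsilon)$.

*Row-level privacy.* Use the same matrices with $j=1$ and $\Lambda=4\alpha$. Each is the Gram matrix of $\lceil8\alpha\rceil$ equal rows of norm at most one. Take the empty dataset as the common input. Then (4) applies with $h=8\alpha$ and $D=d-1$. ∎

## D Proofs for the Sparse Regime

**Proof of Lemma 10.** The vector $Nx$ consists of the first $n$ coordinates of $Z^\top Z(0,x)$. The vector $N^\top y$ consists of the last $d$ coordinates of $Z^\top Z(y,0)$. It is therefore enough to simulate $4q$ adaptive products with $Z$ or $Z^\top$.

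Maintain orthonormal bases $V$ and $U$ for the spans of the vectors multiplied so far by $Z$ and by $Z^\top$, respectively. Store $ZV$ and $Z^\top U$ as well. By Lemma 12, given the past, $(I-UU^\top)Z(I-VV^\top)$ is standard Gaussian on the corresponding subspace of matrices.

To compute $Zw$, write $w=VV^\top w+av$. If $a=0$, the answer is already known. Otherwise take $v$ to be a unit vector orthogonal to $V$, and set

$$Zv=U(Z^\top U)^\top v+(I-UU^\top)g$$

for a fresh standard Gaussian vector $g$. This is the correct conditional law. Append $v$ to $V$ and return $Zw$ by linearity. Products with $Z^\top$ are handled symmetrically. Each product costs $O(mq)$ operations. ∎

**Proof of Lemma 11.** Rescale so that $b=1$, and put $\Delta=A-A'$. If $q\ge\min(n,d)$, then $\|\Delta\|_1\le q^{1-1/p}\|\Delta\|_p$ and Theorem 3 suffices. So assume $q<\min(n,d)$, and fix the coins of $\mathcal B$.

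*Step 1: orthonormal measurements.* We may assume that the right queries $v_1,\dots,v_q$ are orthonormal, and likewise the left queries $u_1,\dots,u_q$. Indeed, replace each query by its normalised component orthogonal to the earlier ones, or by a new orthogonal direction if that component vanishes. The original answers can be computed from the new ones.

The new information in $Yv_j$ consists of the numbers $\langle wv_j^\top,Y\rangle$, with $w$ ranging over an orthonormal basis of $\{u_1,\dots,u_{j-1}\}^\perp$. The new information in $Y^\top u_j$ consists of the numbers $\langle u_jw^\top,Y\rangle$, with $w$ ranging over an orthonormal basis of $\{v_1,\dots,v_j\}^\perp$. We choose all bases by a fixed Gram–Schmidt rule.

The transcript is thus equivalent to $\ell=nd-(n-q)(d-q)$ numbers $y_i=\langle E_i,Y\rangle$. The matrices $E_i$ are orthonormal, and each is a function of $y_1,\dots,y_{i-1}$. Their orthogonal complement is

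$$K=\{X:\ Xv_j=0\text{ and }X^\top u_j=0\text{ for all }j\}.$$

*Step 2: the density of the transcript.* Extend the list by an orthonormal basis $E_{\ell+1},\dots,E_{nd}$ of $K$, chosen as a function of $y_1,\dots,y_\ell$. The map $\Phi(Y)=(\langle E_i,Y\rangle)_{i\le nd}$ is a measurable bijection with inverse $y\mapsto\sum_iy_iE_i$, and it preserves the Euclidean norm.

By Lemma 12, $\Phi$ sends a standard Gaussian matrix to a standard Gaussian vector. The Gaussian density depends only on the norm, so $\Phi$ also preserves Lebesgue measure. When $Y=A+N$, the transcript therefore has density

$$\rho_A(y_1,\dots,y_\ell)=\int_K\varphi(Y_0+X-A)\,dX,\qquad Y_0=\sum_{i\le\ell}y_iE_i .$$

Both $K$ and $Y_0$ are determined by the transcript and do not depend on $A$.

*Step 3: removing the hidden part of the shift.* Let $P_U$ and $P_V$ project onto the spans of the left and right queries. Decompose $\Delta=\Delta_\parallel+\Delta_\perp$, where

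$$\Delta_\perp=(I-P_U)\Delta(I-P_V)\in K,\qquad\Delta_\parallel=\Delta P_V+P_U\Delta(I-P_V).$$

Translating the variable of integration by $\Delta_\perp$ and applying Lemma 14 gives

$$\rho_A=\int_K\varphi(Y_0+X-A'-\Delta_\parallel)\,dX\le e^{\|\Delta_\parallel\|_1}\rho_{A'} .$$

Each of the two terms of $\Delta_\parallel$ has rank at most $q$ and Schatten-$p$ norm at most $\|\Delta\|_p$. Hence $\|\Delta_\parallel\|_1\le2q^{1-1/p}\|\Delta\|_p$ for every transcript. Integrating over transcripts and averaging over the coins completes the proof. ∎

**Proof of Theorem 9.** Set $b=2q^{1-1/p}/\varepsilon$ and $\eta=b\,\nu_{0.01}$. Both procedures below are $q$-round algorithms applied to $A+bN$. They are $\varepsilon$-DP by Lemma 11, and their cost follows from Lemma 10 and (F6). With probability at least $0.98$, we have $b\|N\|\le\eta$ and the conclusions of (F6) hold. We work on this event.

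*Part (a).* Apply (F6) to $Y=A+bN$ and output $\widehat A=Q(Y^\top Q)^\top$. Then

$$\|A-\widehat A\|\le\eta+(1+\gamma)\sigma_{k+1}(Y)\le(1+\gamma)\sigma_{k+1}(A)+3\eta .$$

*Part (b).* Apply (F6) to

$$Y=A+\tfrac b2(N+N^\top)+2\eta I .$$

Since $A$ is symmetric, a product with $Y$ takes one round of access to $A+bN$. On our event $Y$ is positive definite, and its eigenvalues $\mu_i$ lie in $[\lambda_i+\eta,\lambda_i+3\eta]$. Output the projector $P$ onto the column space of $YQ$.

Let $z$ be a unit vector in $\operatorname{span}(z_1,\dots,z_i)$. Since $Q^\top Y^2Q$ is diagonal, (F6) gives $z^\top Y^2z\ge\mu_i^2-\gamma\mu_{k+1}^2$. For $w=Yz$, Jensen's inequality yields

$$\frac{w^\top Yw}{w^\top w}=\frac{z^\top Y^3z}{z^\top Y^2z}\ge(z^\top Y^2z)^{1/2}\ge\mu_i-\gamma\mu_{k+1}.$$

The last step uses $\sqrt{1-x}\ge1-x$ on $[0,1]$ and $\mu_i\ge\mu_{k+1}$.

These vectors $w$ span an $i$-dimensional subspace of the range of $P$. By the Courant–Fischer theorem, the $i$th eigenvalue of $Y$ compressed to that range is at least $\mu_i-\gamma\mu_{k+1}$. Summing over $i\le k$ and using $Y\preceq A+3\eta I$, we get

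$$\operatorname{tr}(AP)\ge\operatorname{tr}(YP)-3k\eta\ge\sum_{i\le k}\lambda_i-\gamma k\lambda_{k+1}-5k\eta .$$

For $p=1$ we have $\eta=O(d/\varepsilon)$, which proves the claim. ∎
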